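# A Short Proof of the Mistake Bound for Minimum p-Seminorm Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimum $p$-seminorm interpolation predicts the labels of a graph online, using the smoothest labelling that fits the labels seen so far. Herbster and Lever bounded its mistakes by $\mathcal N+\rho^2\|u\|^2/(p-1)$, where $\mathcal N$ is a covering number at scale $\rho$ and $u$ is any consistent labelling. We prove this bound, with the same constant and in the same generality, by following the sum of $p$-th powers along the segment between consecutive hypotheses. The proof needs only one-variable calculus and one application of Hölder's inequality. It uses no Bregman divergences, Hessians, convex duality or strong convexity theorem. As a by-product, a separate estimate on the same segment improves the algorithm's $\mathcal O(\Phi^2\log D)$ guarantee to $\mathcal O(\Phi\log D)$, where $\Phi$ is the cut size and $D$ is the diameter.

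## 1 Introduction

We consider online prediction of the labels of a known graph. On each trial the learner is shown a vertex, guesses a label in $\{-1,1\}$ and is then told the correct one. No learner does well against every labelling, so one looks for mistake bounds that are small when the labelling respects the graph.

Herbster and Lever [7] proposed predicting with a consistent labelling of least $p$-seminorm, for $p\in(1,2]$. At $p=2$ this is harmonic interpolation [13], and for $p$ close to $1$ their guarantee is logarithmic in the diameter. Their mistake bounds all come from one theorem, restated below as Theorem 1. They prove it by recasting the algorithm as a sequence of Bregman projections.

We give a direct proof. Move in a straight line from one hypothesis to the next. The old constraints hold all along the way, so the *power*, meaning the $p$-th power of the seminorm, starts at its minimum and rises. Hölder's inequality bounds its second derivative from below, and because the power is monotone this bound can be integrated immediately. It follows that a mistake within distance $\rho$ of an earlier input raises the squared seminorm by at least $(p-1)/\rho^2$. The squared seminorm never exceeds that of the true labelling, and the theorem follows.

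The complete proof is Appendix A. Section 4 recovers the graph bounds of [7] without any electrical network theory, and then strengthens them.

## 2 Background and preliminaries

Throughout, $p\in(1,2]$, $\|z\|_p=(\sum_k|z_k|^p)^{1/p}$, and logarithms are natural. A linear map $\Psi:\mathbb R^n\to\mathbb R^m$ defines the seminorm $\|v\|_{\Psi,p}:=\|\Psi v\|_p$.

The distance $d_{\Psi,p}(i,j)$ is the dual seminorm of the functional $v\mapsto v_i-v_j$. In other words, it is the least constant such that
$$|v_i-v_j|\le d_{\Psi,p}(i,j)\,\|v\|_{\Psi,p}\qquad\text{for all }v\in\mathbb R^n, \tag{1}$$
and it is infinite if no constant works. For a symmetric function $d$, the *covering number* $\mathcal N(X,\rho,d)$ is the least number of sets needed to cover $X$ when $d(i,j)\le\rho$ for all $i,j$ in the same set.

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,n\}$, with edge set $E$ and edge weights $A_{ij}>0$. Its *edge map* $\Psi_{\mathcal G}$ sends $v$ to $\big(A_{ij}^{1/p}(v_i-v_j)\big)_{(i,j)\in E}$. The associated seminorm and the *$p$-resistance* are
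$$\|v\|_{\mathcal G,p}:=\Big(\sum_{(i,j)\in E}A_{ij}|v_i-v_j|^p\Big)^{1/p},\qquad r_{\mathcal G,p}(i,j):=d_{\Psi_{\mathcal G},p}(i,j)^p .$$
For $u\in\{-1,1\}^n$, the *cut size* $\Phi(u)$ is the total weight of the edges whose ends disagree. Thus $\|u\|_{\mathcal G,p}^p=2^p\Phi(u)$.

### 2.1 Previous work

The only earlier proof of Theorem 1 that we know is the one in [7, Appendix A]. It passes through five lemmas and a corollary. These show that Bregman projections for a degenerate potential exist, obey a Pythagorean identity, compose correctly and reproduce the algorithm, and they bound the divergence from below. The last step computes the Hessian of the squared dual norm, following [5], and then quotes the duality between strong smoothness and strong convexity. Lemma 6 below replaces all of this. We keep the device of allowing one free trial per cover set, which is due to Herbster [6].

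For Hilbert norms, Liang and Recht [9] bound the mistakes of minimum norm interpolation by telescoping the squared norm of the interpolant. We use the same potential.

The inequality in Lemma 6 is known. It follows from the weak parallelogram law of Bynum and Drew [2] and the Pythagorean inequalities of Cheng and Ross [4]. Differentiating along a line and applying Hölder's inequality is also a known technique, used by Ball, Carlen and Lieb [1] and by Ricard and Xu [11].

The argument closest to ours is that of [11], which first proves that the squared norm is strongly convex and then uses minimality. We share its Hölder step, but we use minimality first. This makes the power monotone, so the squared norm need only be differentiated once and its strong convexity is never needed. Rio [12] integrates a related differential inequality for $p>2$. None of these results is assumed below.

## 3 Minimum $(\Psi,p)$-seminorm interpolation

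Figure 1 gives the algorithm of [7]. A vector $u\in\mathbb R^n$ is *consistent* if $u_{i_t}=y_t$ for all $t\le\ell$, and we assume that one exists. Each minimum in the figure is then attained, because $\Psi$ maps the constraint set onto a nonempty affine, hence closed, subset of $\mathbb R^m$. Any minimiser may be chosen, and any convention for $\operatorname{sign}(0)$ may be used.

> **Parameters:** a linear map $\Psi:\mathbb R^n\to\mathbb R^m$ and $p\in(1,2]$.
>
> Set $w_1=0$. For $t=1,\dots,\ell$:
>
> 1. Receive $i_t\in\{1,\dots,n\}$ and predict $\hat y_t=\operatorname{sign}(w_{t,i_t})$.
> 2. Receive $y_t\in\{-1,1\}$.
> 3. Let $w_{t+1}$ minimise $\|v\|_{\Psi,p}$ subject to $v_{i_1}=y_1,\dots,v_{i_t}=y_t$.

*Figure 1: The interpolation algorithm.*

Write $\mathcal M=\{t:\hat y_t\ne y_t\}$ for the mistaken trials and $X=\{i_1,\dots,i_\ell\}$ for the inputs.

**Theorem 1** ([7, Theorem 1]) *For every linear map $\Psi$, every $p\in(1,2]$, every $\rho>0$ and every consistent $u\in\mathbb R^n$,*
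$$|\mathcal M|\le\mathcal N(X,\rho,d_{\Psi,p})+\frac{\rho^2\|u\|_{\Psi,p}^2}{p-1}. \tag{2}$$

The proof is in Appendix A. The bound also covers the conservative variant, which interpolates only its mistaken examples. That variant is Figure 1 run on a subsequence, and passing to a subsequence cannot increase the covering number.

## 4 Interpolation on a graph

Take $\Psi=\Psi_{\mathcal G}$ and replace $\rho$ by $\rho^{1/p}$ in (2). This gives the main graph bound of [7].

**Corollary 2** ([7, Corollary 3]) *For every $\rho>0$ and every consistent $u\in\mathbb R^n$,*
$$|\mathcal M|\le\mathcal N(X,\rho,r_{\mathcal G,p})+\frac{\rho^{2/p}\|u\|_{\mathcal G,p}^2}{p-1}. \tag{3}$$

### 4.1 Bounding the $p$-resistance

To apply (3) we need a resistance estimate. In [7] the following one is obtained from series, parallel and monotonicity laws for $p$-resistive networks. It also follows straight from the definition.

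**Lemma 3** *If vertices $i$ and $j$ of an unweighted graph are joined by $k$ edge-disjoint paths, each with at most $\Delta$ edges, then $r_{\mathcal G,p}(i,j)\le\Delta^{p-1}/k$.*

**Proof:** Let $v\in\mathbb R^n$. On each path $\mathcal P$, the triangle and Hölder inequalities give
$$|v_i-v_j|^p\le\Delta^{p-1}\sum_{(a,b)\in\mathcal P}|v_a-v_b|^p.$$
Summing over the paths gives $k|v_i-v_j|^p\le\Delta^{p-1}\|v\|_{\mathcal G,p}^p$. ■

### 4.2 Tuning $p$ for unweighted graphs

Call an unweighted graph *$(N,k,\Delta)$-clustered*, where $k,\Delta\ge1$, if its vertices split into $N$ parts such that any two distinct vertices in one part satisfy the hypothesis of Lemma 3. For example, a graph of diameter $D$ is $(1,1,D)$-clustered.

**Corollary 4** ([7, Corollary 10]) *Let $\mathcal G$ be $(N,k,\Delta)$-clustered, let $u\in\{-1,1\}^n$ be consistent, and let $1\le\widehat\Phi\le\Phi(u)$. Put $c=\max\{\log(k\Delta/\widehat\Phi),2\}$ and $p=c/(c-1)$. Then*
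$$|\mathcal M|\le\begin{cases}N+4e^2(c-1)\,\Phi(u)^2/k^2 & \text{if }c>2,\\ N+4\,\Phi(u)\Delta/k & \text{if }c=2.\end{cases}$$

(The definition of $c$ is printed with a minimum in [7]. The maximum is needed for $p\le2$.)

**Proof:** Take $\rho=\Delta^{p-1}/k$ in (3). By Lemma 3 the first term is at most $N$. Since $1/(p-1)=c-1$ and $2/p=2-2/c$, the second term equals
$$4(c-1)\,\frac{\Phi(u)^2}{k^2}\Big(\frac{k\Delta}{\Phi(u)}\Big)^{2/c}.$$
For $c>2$ the last factor is at most $e^2$. For $c=2$ the whole expression is $4\Phi(u)\Delta/k$. ■

### 4.3 A bound linear in the cut size

Working with the power also gives a further bound on graphs. It plays no part in the proofs of the results above.

**Theorem 5** *On a connected weighted graph, for every $\rho>0$ and every consistent $u\in\mathbb R^n$,*
$$|\mathcal M|\le\mathcal N(X,\rho,r_{\mathcal G,p})+\frac{96\,\rho\,\|u\|_{\mathcal G,p}^p}{p-1}.$$

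The proof is in Appendix B. On an $(N,k,\Delta)$-clustered graph, choose $p=1+1/(1+\log\Delta)$. Then $\Delta^{p-1}\le e$, so Lemma 3 allows $\rho=e/k$. For every consistent $u\in\{-1,1\}^n$ we obtain
$$|\mathcal M|\le N+384\,e\,\frac{\Phi(u)}{k}\,(1+\log\Delta). \tag{4}$$

## 5 Discussion

Theorem 1 rests on two facts. Leaving a minimiser by a step $h$ that preserves the constraints costs at least $(p-1)\|h\|_{\Psi,p}^2$ in squared seminorm. A mistake near an earlier input forces $\|h\|_{\Psi,p}\ge1/\rho$. Each fact concerns a single segment, so a nontrivial kernel of $\Psi$ and non-unique minimisers need no special treatment.

Herbster and Lever asked for an algorithm that matches the $\mathcal O(\Phi\log D)$ bound known for trees [3] and also benefits from edge connectivity. A different algorithm, optimal on trees and sensitive to connectivity, was later given in [8]. Bound (4) shows that minimum $p$-seminorm interpolation itself has both requested properties. We have not tried to optimise its constant.

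## References

[1] K. Ball, E. A. Carlen, and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 115:463–482, 1994.

[2] W. L. Bynum and J. H. Drew. A weak parallelogram law for $\ell_p$. *Amer. Math. Monthly*, 79:1012–1015, 1972.

[3] N. Cesa-Bianchi, C. Gentile, and F. Vitale. Fast and optimal prediction on a labeled tree. In *COLT*, 2009.

[4] R. Cheng and W. T. Ross. Weak parallelogram laws on Banach spaces and applications to prediction. *Period. Math. Hungar.*, 71:45–58, 2015.

[5] A. J. Grove, N. Littlestone, and D. Schuurmans. General convergence results for linear discriminant updates. In *COLT*, pages 171–183, 1997.

[6] M. Herbster. Exploiting cluster-structure to predict the labeling of a graph. In *ALT*, pages 54–69, 2008.

[7] M. Herbster and G. Lever. Predicting the labelling of a graph via minimum $p$-seminorm interpolation. In *COLT*, 2009.

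[8] M. Herbster, S. Pasteris, and S. Ghosh. Online prediction at the limit of zero temperature. In *NIPS*, pages 2935–2943, 2015.

[9] T. Liang and B. Recht. Interpolating classifiers make few mistakes. arXiv:2101.11815, 2021.

[10] P. Lindqvist. *Notes on the Stationary $p$-Laplace Equation*. Springer, 2019.

[11] É. Ricard and Q. Xu. A noncommutative martingale convexity inequality. *Ann. Probab.*, 44:867–882, 2016.

[12] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22:146–163, 2009.

[13] X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In *ICML*, pages 912–919, 2003.

## A Mistake bound analysis (Theorem 1)

### A.1 Growth along a segment

**Lemma 6** *Let $p\in(1,2]$ and $x,z\in\mathbb R^m$. If $\|x+sz\|_p\ge\|x\|_p$ for all $s\in[0,1]$, then*
$$\|x+z\|_p^2\ge\|x\|_p^2+(p-1)\|z\|_p^2.$$

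**Proof:** We may assume $z\ne0$. Write $v=x+sz$ and $P(s)=\sum_k|v_k|^p$. Since $p>1$, the function $P$ is convex and continuously differentiable. The hypothesis gives $P'(0)\ge0$, so $P$ is nondecreasing on $[0,1]$. It vanishes at no more than one point, so it is positive on $(0,1]$.

Let the sums below run over those $k$ with $z_k\neq0$. Except at finitely many $s$, none of the corresponding $v_k$ is zero, and then
$$P''(s)=p(p-1)\sum|v_k|^{p-2}z_k^2. \tag{5}$$
At such $s$, Hölder's inequality gives
$$\|z\|_p^p=\sum\big(|v_k|^{p-2}z_k^2\big)^{p/2}\big(|v_k|^p\big)^{1-p/2}\le\Big(\frac{P''(s)}{p(p-1)}\Big)^{p/2}P(s)^{1-p/2},$$
that is,
$$P''(s)\ge p(p-1)\|z\|_p^2\,P(s)^{1-2/p}.$$
The right-hand side is nonincreasing in $s$, because $P$ is nondecreasing and $p\le 2$. Since $P'$ is continuous and $P'(0)\ge0$, integrating over $(0,s)$ gives
$$P'(s)\ge s\,p(p-1)\|z\|_p^2\,P(s)^{1-2/p}\qquad(0<s\le1).$$
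This says that $(P^{2/p})'(s)\ge2s(p-1)\|z\|_p^2$. Integrating over $(0,1)$ proves the lemma. ■

### A.2 Proof of Theorem 1

Write $\|\cdot\|=\|\cdot\|_{\Psi,p}$, and on trial $t$ let $h=w_{t+1}-w_t$. Every vector $w_t+sh$ satisfies the first $t-1$ constraints, and $w_t$ has least seminorm subject to them. Lemma 6 with $x=\Psi w_t$ and $z=\Psi h$ therefore gives
$$\|w_{t+1}\|^2-\|w_t\|^2\ge(p-1)\|h\|^2\ge0. \tag{6}$$

Cover $X$ by $N=\mathcal N(X,\rho,d_{\Psi,p})$ sets of diameter at most $\rho$. For each set, put aside the first trial whose input lies in it. At least $|\mathcal M|-N$ mistaken trials remain.

On a remaining mistaken trial $t$, the input $i=i_t$ shares a cover set with an earlier input $j$. Both hypotheses fit the label of $j$, so $h_j=0$. The mistake means $y_tw_{t,i}\le0$, while $w_{t+1,i}=y_t$, so $|h_i|\ge1$. By (1),
$$1\le|h_i-h_j|\le\rho\|h\|.$$

Summing (6) over all trials, and using $w_1=0$ and the minimality of $w_{\ell+1}$, we get
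$$(|\mathcal M|-N)\,\frac{p-1}{\rho^2}\le\|w_{\ell+1}\|^2\le\|u\|^2 .$$
This is (2). ■

## B The bound linear in the cut size (Theorem 5)

Put trials aside as in A.2, now using a smallest cover by sets of $p$-resistance diameter at most $\rho$. Fix a remaining mistaken trial $t$, and let
$$w=w_t,\qquad h=w_{t+1}-w_t,\qquad P(s)=\|w+sh\|_{\mathcal G,p}^p.$$
The powers $\|w_t\|_{\mathcal G,p}^p$ are nondecreasing in $t$ and at most $\|u\|_{\mathcal G,p}^p$. It therefore suffices to prove
$$P(1)-P(0)\ge\frac{p-1}{96\rho}. \tag{7}$$

Clipping a feasible vector to $[-1,1]$ preserves the constraints and enlarges no edge difference. If clipping changes the vector, it strictly shrinks some edge difference, because the graph is connected and has a labelled vertex. Hence $w_t,w_{t+1}\in[-1,1]^n$, and $|h_i|\le2$ for all $i$.

For an edge $(i,j)$ put
$$a=w_i-w_j,\qquad b=|h_i-h_j|,\qquad g=\tfrac12|h_i+h_j|\le2,\qquad\mu=|a|+b.$$
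Let $\sum$ denote summation, with weights $A_{ij}$, over the edges with $\mu>0$. Define
$$Q=\sum\mu^{p-2}b^2,\qquad L=\sum\mu^{p-1}gb,\qquad H=\sum\mu^pg^2.$$

*Step 1: $P(1)-P(0)\ge(p-1)Q/2$.* For $s\in[0,1]$, the edge difference of $w+sh$ is at most $\mu$ in absolute value. So (5) gives $P''\ge p(p-1)Q\ge(p-1)Q$ outside a finite set. Integrate twice, using the continuity of $P'$ and $P'(0)\ge0$.

*Step 2: $1/\rho\le8L$.* The coordinatewise square $h^2$ is at least $1$ at $i_t$, and it vanishes at an earlier input in the same cover set. Its edge differences have absolute value $2gb\le4\mu$. By (1),
$$\frac1\rho\le\sum(2gb)^p\le\sum2gb\,(4\mu)^{p-1}\le8L.$$

*Step 3: $L\le6Q$.* We use a discrete form of Caccioppoli's test function argument (see [10]). The coordinatewise product $h^2w$ vanishes at all earlier inputs. By the minimality of $w$, the derivative of $\|w+sh^2w\|_{\mathcal G,p}^p$ at $s=0$ is therefore zero:
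$$\sum|a|^{p-1}\operatorname{sign}(a)\Big[\frac{h_i^2+h_j^2}{2}\,a+\frac{w_i+w_j}{2}\,(h_i^2-h_j^2)\Big]=0.$$
Since $g^2\le(h_i^2+h_j^2)/2$ and $|w_i+w_j|\le2$, it follows that
$$\sum g^2|a|^p\le\sum|a|^{p-1}\,2gb\le2L.$$
Convexity gives $\mu^p\le|a|^p+p\mu^{p-1}b$, and $pg\le4$, so $H\le2L+4L=6L$. By the Cauchy–Schwarz inequality, $L^2\le QH\le6QL$. Step 2 shows $L>0$, so $L\le6Q$.

Steps 2 and 3 give $Q\ge1/(48\rho)$, and Step 1 then gives (7). ■
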